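# What Correlated Queries Can Save in Robust Offline Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline active learning methods on graphs choose their nodes jointly. For linear signal spaces, this is known to save a logarithmic factor over sampling nodes independently. We determine how much it can save for arbitrary compact signal classes, under squared loss and arbitrary label noise.

Suppose an offline method uses $B$ labels and has expected error at most $C\cdot\mathrm{OPT}+\eta^2$ on every label vector, for a class of diameter at most $R\ge\eta>0$. For fixed $C$, integer $L\ge1$ and $\varepsilon>0$, we show that independent sampling attains error $(1+\varepsilon)C^L\cdot\mathrm{OPT}+O(\eta^2)$ with $O(B^{1+1/L}\log^2(3BR/\eta))$ expected labels. This trade-off is sharp. For every $C>1$, there are nonconvex classes on which $B^{1+1/L}/\log^6B$ independent labels force a factor arbitrarily close to $C^{L+1}$ when the additive error is small. For convex classes, independent sampling keeps the factor $(1+\varepsilon)C$ at a polylogarithmic cost in labels and additive error. The results concern label complexity, not running time.

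## 1 Introduction

Labels on a network are often expensive, and they must often be ordered in one batch. Offline active learning chooses this batch from the network and the node covariates alone. Many methods coordinate their queries, for example by spreading them over a graph partition [1], so that the chosen nodes complement one another.

For a linear space of dimension $d$, the value of coordination is understood. Independent leverage score sampling gives a constant-factor approximation with $O(d\log d)$ labels [2]. Chen and Price [3] removed the logarithm using randomized spectral sparsification [4], and Shimizu et al. [5] studied other dependent samplers. Wu and Yuan [6] brought sparsification to graphs with covariates. They combine it with an informativeness score, and name the saved logarithm as one of two advantages over random sampling.

Models on graphs are rarely linear spaces, since they have norm constraints, learned filters or nonlinear layers. Independent importance sampling has been analyzed for single-index models [7], constrained regression [8] and general nonlinear classes [9]. These bounds use parameters of the class, such as its dimension or Christoffel function. They do not compare independent sampling with the best design for each class. Such comparisons are known for linear approximation in the worst-case setting [10]. In property testing, robust local algorithms can be simulated by independent samples, but at a cost polynomial in the input size [11, 12]. We know of no general answer to the question suggested by [6]: *is a logarithm all that coordinated queries can save?*

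We answer it for compact classes and for methods that compete with the best signal on every label vector. If the class is convex, coordination saves only polylogarithmic factors, up to an arbitrarily small loss in the approximation factor and a polylogarithmic loss in the additive error. It suffices to keep the probability with which the method queries each node, scale it up, and discard all dependence.

For nonconvex classes the saving can be polynomial, and we find its exact form. Fix $0<s<1$ with $1/s$ not an integer. Given a $B$-label method with factor $C>1$, the best factor that $B^{1+s}$ independent labels can always approach is
$$C^{\lceil 1/s\rceil}.$$
Here $B\to\infty$ with the diameter and additive error fixed, and the additive error may grow by a constant factor. No bound depends on the number of nodes.

## 2 Preliminaries

Consider a graph on the nodes $V=\{1,\dots,n\}$ with an unknown response vector $Y\in\mathbb R^n$. Norms are Euclidean, logarithms are natural, and $Y_S$ is the restriction of $Y$ to $S$. For a random vector $Z$ and a random variable $Q$, we write $\operatorname{Var}(Z\mid Q)$ for the number $\mathbf E\|Z-\mathbf E[Z\mid Q]\|^2$. Covariances are defined in the same way using inner products. Constants in $O(\cdot)$ are absolute unless stated otherwise.

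### 2.1 Graph signal classes

A signal class is a nonempty compact set $\mathcal F\subset\mathbb R^n$, which may depend on the graph and covariates in any way. Examples are a ball in the space of smoothed covariates of [6], and the outputs of a graph neural network with bounded weights. Define
$$\mathrm{OPT}(Y)=\min_{g\in\mathcal F}\|Y-g\|^2,$$
and fix a minimizer $f=f(Y)$. Nothing is assumed about the noise $Y-f$, except that $Y$ is fixed before the queries are drawn.

### 2.2 Robust offline active learning

A *learner* draws a random seed, chooses a set $S\subset V$ from the seed alone, and computes $\hat Y$ from the seed and $Y_S$. It has *budget* $B$ if $|S|\le B$ always. It is *proper* if $\hat Y\in\mathcal F$, and *independent* if the events $\{i\in S\}$ are mutually independent.

**Definition 1.** A learner is $(C,\eta)$-*robust* if, for every $Y\in\mathbb R^n$,
$$\mathbf E\|\hat Y-Y\|^2\le C\cdot\mathrm{OPT}(Y)+\eta^2 .$$

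This is the usual agnostic guarantee. For a $d$-dimensional space, [3] attains $C=1+\alpha$ and $\eta=0$ with budget $O(d/\alpha)$. We say that a distribution of query sets *supports* a learner that uses it.

## 3 Independent Sampling

### 3.1 Node query rule

Given a learner $\mathcal A$ with budget $B$, let $\pi_i=\mathbf P(i\in S)$, so that $\sum_i\pi_i\le B$. *Independent sampling at rate $K$* queries each node independently with probability $\min\{1,K\pi_i\}$. It uses at most $KB$ labels in expectation.

The proofs also use *Poisson samples* of rate $K$, with independent inclusion probabilities $1-e^{-K\pi_i}$. These are obtained by thinning, and their rates add under independent unions.

### 3.2 Graph signal recovery

A *prior of radius $D$* is a finitely supported law of $Y$ with $\mathrm{OPT}(Y)\le D^2$ throughout its support. Given a prior and a distribution of query sets, let $O=(S,Y_S)$. We measure the informativeness of the sample by the variance it explains:
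$$\Delta=\operatorname{Var}(\mathbf E[Y\mid O])+\operatorname{Var}(\mathbf E[f\mid O]).$$

**Theorem 3.1.** *Let $\mathcal F$ have diameter at most $R>0$. Let $0<\varepsilon\le1$, $C_1,M\ge1$, $\eta_1>0$ and $D=10R/\varepsilon$. Suppose a distribution of query sets satisfies*
$$\operatorname{Var}(Y)\le C_1\operatorname{Var}(Y-f)+\eta_1^2+M\Delta\tag{1}$$
*for every prior of radius $D$. Then the union of $O\big((M/\varepsilon)\log(2+D/\eta_1)\big)$ independent query sets supports a $((1+\varepsilon)C_1,2\eta_1)$-robust learner.*

It therefore suffices to study priors for which a fresh sample explains almost nothing. Conditioning until this happens is the idea of pinning lemmas [13].

For such a prior, we start from a description of $f$ with about $B$ bits. The part of $Y$ explained by this description must be concentrated on nodes that $\mathcal A$ seldom visits, since otherwise the independent sample would detect it. Running $\mathcal A$ on that part yields a description shorter by a factor of about $B^{1/L}$. After $L$ steps nothing remains to describe. Each step costs a factor $C$ in general, while convexity lets us pay this factor only once.

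### 3.3 Computational complexity

Given $\pi$, the query rule takes $O(n)$ operations. The estimator comes from a minimax argument, and we do not claim that it can be computed efficiently.

## 4 Theoretical Analysis

The upper bounds use two assumptions. All proofs of theorems are in the appendix.

**Assumption 1.** The class $\mathcal F$ is compact, with diameter at most $R$.

**Assumption 2.** There is a $(C,\eta)$-robust learner $\mathcal A$ with budget $B\ge1$, where $C\ge1$ and $0<\eta\le R$.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, let $L\ge1$ be an integer and $0<\varepsilon\le1$. Put $\Gamma=C$ if $\mathcal F$ is convex and $\Gamma=C^L$ otherwise, and let*
$$\Lambda=(2\Gamma L/\varepsilon)^c,\qquad \ell=\log(3BR/\eta).$$
*Then independent sampling at rate $\Lambda\ell^2B^{1/L}$ supports a $((1+\varepsilon)\Gamma,\Lambda\eta)$-robust learner.*

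For a convex class, take $L=\lceil\log 2B\rceil$, so that $B^{1/L}\le e$. For fixed $C$ and $\varepsilon$, both the oversampling and the loss in $\eta$ are then polylogarithmic. A logarithmic loss already occurs for linear spaces, by the coupon collector effect [3].

Without convexity, the power $C^L$ and the exponent $1/L$ are both optimal.

**Theorem 4.2.** *Fix $C>1$, an integer $L\ge1$, and $\varepsilon,\eta>0$. For arbitrarily large $B$, there is a finite class of diameter at most $2C^{(L+1)/2}$ such that:*

1. *some $(C+\varepsilon,\eta)$-robust learner has budget $B$;*
2. *every $(C',\eta')$-robust independent learner with at most $B^{1+1/L}/\log^6B$ expected queries satisfies $C'+\eta'^2\ge C^{L+1}-\varepsilon$.*

Part 2 allows any inclusion probabilities and any estimator. Since $\eta$ can be arbitrarily small, the obstruction persists when $\eta'$ is any fixed multiple of $\eta$.

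Suppose $1/L<s<1/(L-1)$ with $L\ge2$. Theorem 4.1 approaches the factor $C^L$ with $B^{1+s}$ labels. Theorem 4.2, applied with $L-1$ and a factor slightly below $C$, excludes every smaller factor. This gives the formula $C^{\lceil1/s\rceil}$. In particular, keeping the factor close to $C$ can require $B^{2-o(1)}$ independent labels.

When $C=1+\alpha$ with $\alpha$ small, preserving the excess error through Theorem 4.1 would cost a power of $1/\alpha$. For convex classes and proper learners this cost disappears.

**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, suppose $\mathcal F$ is convex, $\mathcal A$ is proper, and $C=1+\alpha$ with $0<\alpha\le1$. Put $\ell_\alpha=\log(3BR/(\alpha\eta))$ and assume $c\alpha\ell_\alpha\le1$. Then independent sampling at rate $c\ell_\alpha^2$ supports a $(1+c\ell_\alpha\alpha,\sqrt{c\ell_\alpha}\,\eta)$-robust learner, which need not be proper.*

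**Corollary 4.4.** *If $\mathcal F$ is invariant under a transitive group of node permutations, then Theorems 4.1 and 4.3 hold with uniform sampling probabilities.*

Indeed, apply $\mathcal A$ to a uniformly random group translate of $Y$ and translate the output back. This preserves robustness and properness, and makes all $\pi_i$ equal.

## 5 Conclusion

For compact convex classes, the node-wise query probabilities of a robust offline method capture its performance up to the losses in Theorem 4.1. For general compact classes, coordination can save a polynomial factor, and Theorems 4.1 and 4.2 determine the trade-off. The classes in the lower bound are built for that purpose. It remains open whether standard graph neural networks show such a gap, and whether the recovery step can be made efficient.

## References

[1] J. Ma, Z. Ma, J. Chai, Q. Mei. Partition-based active learning for graph neural networks. *TMLR*, 2023.

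[2] A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 2017.

[3] X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

[4] Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *SIAM J. Comput.*, 2018.

[5] A. Shimizu, X. Cheng, C. Musco, J. Weare. Improved active learning via dependent leverage score sampling. *ICLR*, 2024.

[6] Y. Wu, Y. Yuan. Robust offline active learning on graphs. arXiv:2408.07941, 2024.

[7] A. Gajjar et al. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.

[8] A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

[9] B. Adcock, J. M. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. *NeurIPS*, 2023.

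[10] M. Sonnleitner, M. Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740, 2023.

[11] E. Fischer, O. Lachish, Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*, 2015.

[12] M. Dall'Agnol, T. Gur, O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. *SODA*, 2021.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[14] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

[15] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[16] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[17] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

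## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Call an estimator *anchored* if it outputs a point of $\operatorname{conv}\mathcal F$, possibly with some queried coordinates replaced by their labels. Its error norm is at most $\sqrt{\mathrm{OPT}(Y)}+R$.

**Lemma A.1.** *Fix a distribution of query sets, and $C\ge1$, $\eta,D>0$. Suppose that for every prior of radius $D$, some anchored estimator has risk at most $C\,\mathbf E\,\mathrm{OPT}(Y)+\eta^2$. Then the distribution supports a $(C',\eta')$-robust learner whenever $C'>C_*:=\max\{C,(1+R/D)^2\}$ and $\eta'>\eta$.*

*Proof.* For small $\delta>0$, let $\mathcal Y$ be the finite set of points of the grid $(\delta/\sqrt n)\mathbb Z^n$ within distance $D$ of $\mathcal F$. The risk vectors of randomized anchored estimators form a bounded convex subset of $\mathbb R^{\mathcal Y}$. By the minimax theorem, one such estimator has risk at most $C\cdot\mathrm{OPT}+\eta^2+\delta^2$ on all of $\mathcal Y$. At other grid points its risk is at most $(1+R/D)^2\mathrm{OPT}$.

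Apply this estimator after rounding the labels to the grid. Its root mean square error is at most
$$(C_*\mathrm{OPT}+\eta^2)^{1/2}+(2+\sqrt{C_*})\delta.$$
Since $\eta>0$, a sufficiently small $\delta$ proves the lemma. ∎

Fix a prior, and let $O_s$ be the observations from $s$ independent query sets. Put
$$V_s=\operatorname{Var}(Y\mid O_s),\qquad N_s=\operatorname{Var}(Y-f\mid O_s),\qquad \Phi_s=V_s+\operatorname{Var}(f\mid O_s).$$
Then $\Phi_0\le10D^2$ and $\Phi_s\le3V_s+2N_s$. Applying (1) to each posterior and averaging gives
$$V_s\le C_1N_s+\eta_1^2+M(\Phi_s-\Phi_{s+1}).$$

Let $\theta=\varepsilon/20$. Within the stated number of rounds there is an $s$ with $\Phi_s\le\eta_1^2$ or $\Phi_s-\Phi_{s+1}\le\theta\Phi_s/M$. In either case $V_s\le C_1N_s+\eta_1^2+\theta(3V_s+2N_s)$, so
$$V_s\le(1+\varepsilon/2)C_1N_s+2\eta_1^2.$$

The anchored estimator $\mathbf E[f\mid O_s]$ has risk $V_s+\mathbf E\|Y-f\|^2-N_s$. As $N_s\le\mathbf E\|Y-f\|^2$, this is at most $(1+\varepsilon/2)C_1\mathbf E\,\mathrm{OPT}+2\eta_1^2$. Lemma A.1 completes the proof. ∎

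### A.2 Proof of Theorem 4.1

Rounding to a grid of step zero will mean leaving the coordinate unchanged. This occurs only at nodes with $\pi_i=0$, which $\mathcal A$ almost surely avoids.

**Lemma A.2.** *Under Assumption 2, let $f_0\in\mathcal F$, let $Z$ be finitely supported with $\|Z-f_0\|\le D$, and let $0<\delta\le D$. Some function $\hat Z$ of $Z$ takes at most $1+(3\sqrt B D^2/\delta^2)^B$ values and satisfies*
$$(\mathbf E\|\hat Z-Z\|^2)^{1/2}\le(C\,\mathbf E\,\mathrm{OPT}(Z)+\eta^2)^{1/2}+(2+\sqrt C)\delta .$$
*If $\mathcal A$ is proper, then $\hat Z\in\mathcal F$.*

*Proof.* Round coordinate $i$ of $Z-f_0$ toward zero to a multiple of $\delta\sqrt{\pi_i/B}$. This moves $Z$ by at most $\delta$. Run $\mathcal A$ on the rounded $Z$, but output $f_0$ if $S$ contains a node with $|Z_i-f_{0,i}|>D^2\sqrt{\pi_i}/\delta$.

Given $Z$, the exception has probability at most $\delta^2/D^2$, so it adds at most $\delta^2$ to the risk. The triangle inequality gives the error bound. Outside the exception, each queried coordinate has at most $3\sqrt BD^2/\delta^2$ possible values. Fix a seed that is no worse than average. ∎

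Set
$$D=10R/\varepsilon,\qquad \gamma=\frac{c_0\varepsilon^4}{\Gamma^4L^2},\qquad h=\log\frac{BD}{\gamma\eta},$$
where $c_0$ is a small absolute constant. We show that a Poisson sample of rate $k=O(hB^{1/L}/\gamma^4)$ satisfies
$$\operatorname{Var}(Y)\le(1+\varepsilon)\Gamma\operatorname{Var}(Y-f)+\eta^2/\gamma+\Delta/\gamma\tag{2}$$
for every prior of radius $D$. Theorem 3.1 then gives a $((1+\varepsilon)^2\Gamma,2\eta/\sqrt\gamma)$-robust learner at rate $O(h^2B^{1/L}/(\varepsilon\gamma^5))$. Since $h=O(\ell/\gamma)$, replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem.

Write $\sigma^2=\operatorname{Var}(Y)$ and $x=Y-\mathbf EY$, so that $\|x\|\le3D$. Inequality (2) is immediate unless
$$\operatorname{Var}(Y-f)\le\sigma^2,\qquad\eta^2\le\gamma\sigma^2,\qquad\Delta\le\gamma\sigma^2.\tag{3}$$
Assume (3). In particular, $\operatorname{Var}(f)\le4\sigma^2$.

We construct functions $Q_0,\dots,Q_L$ of $Y$, each a function of the previous one, with $Q_L$ constant. The variable $Q_j$ will take at most $e^{H_j}$ values, where
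$$H_j=c_1hB^{1-j/L}/\gamma$$
and $c_1$ is a large absolute constant. Lemma A.2, applied to $Z=f$ with radius $R$ and $\delta=\eta/\sqrt C$, supplies $Q_0$ with
$$\operatorname{Var}(f\mid Q_0)\le16\eta^2\le16\gamma\sigma^2.\tag{4}$$

Suppose $Q=Q_{j-1}$ has been constructed. Put $t=\gamma B^{1-j/L}$ and $z=\mathbf E[x\mid Q]$. Let $r$ be the least number in $\{\sigma,2\sigma,4\sigma,\dots\}$ with $r\ge\|z\|$. It takes $O(h)$ values, and $\mathbf Er^2\le5\sigma^2$.

Round $z_i$ toward zero to a multiple of $r\sqrt{\pi_i/t}$. Call the result $\tilde z_i$, and call the integer multiplier $\nu_i$, with $\nu_i=0$ if $\pi_i=0$. The remainder $a=z-\tilde z$ satisfies
$$a_i^2\le r^2\pi_i/t,\qquad\langle a,z\rangle\ge\|a\|^2,\qquad\text{and}\qquad\sum_i\pi_i|\nu_i|\le\sum_i\pi_i\nu_i^2\le t.\tag{5}$$

**Step 1: the remainder is small.** We claim that
$$\mathbf E\|a\|^2\le14\gamma\sigma^2.\tag{6}$$

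Write $a_q,r_q$ for the values on $\{Q=q\}$. From a Poisson sample of rate $4/(\gamma^2t)$, inverse probability weighting gives an unbiased estimate of $\langle x,a_q\rangle$. By (5), its variance given $Y$ is at most $\gamma^2\|x\|^2r_q^2/4$.

Let $M_q$ be the median of $O(H_{j-1}+h)$ independent such estimates, as in the median-of-means method [14]. The total rate is $O(hB^{1/L}/\gamma^4)$, which fixes $k$. By Chebyshev's and Hoeffding's inequalities and a union bound,
$$2|M_q-\langle x,a_q\rangle|\le2\gamma\|x\|r_q\le\gamma(\|x\|^2+r_q^2)\quad\text{for all }q,$$
except with probability $\gamma\sigma^2/(36D^2)$.

Let $\hat q$ maximize $2M_q-\|a_q\|^2-\gamma r_q^2$. On the above event, comparison with $q=Q$ gives
$$\|x-a_{\hat q}\|^2\le\|x-a\|^2+2\gamma(\|x\|^2+r^2).$$
Otherwise the left side is at most $36D^2$. By (5), $\mathbf E\|x-a\|^2\le\sigma^2-\mathbf E\|a\|^2$. No estimator of $x$ has risk below $\sigma^2-\Delta$, so
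$$(1-\gamma)\sigma^2\le\mathbf E\|x-a_{\hat q}\|^2\le\sigma^2-\mathbf E\|a\|^2+13\gamma\sigma^2 .$$
This proves (6).

**Step 2: a shorter description.** Let $S$ now be the query set of $\mathcal A$, drawn with a fresh seed. We find a function $Q'=Q_j$ of $Q$ such that every estimator $\hat z$ computed from $Q'$, the seed and $\tilde z_S$ obeys
$$\mathbf E\|\hat z-\tilde z\|^2\ge\operatorname{Var}(\tilde z\mid Q')-2\gamma\sigma^2.\tag{7}$$

First let $j<L$. Put $W=(r,\nu_S)$ if $\|\nu_S\|_1\le t/\gamma$, and $W=\bot$ otherwise. By (5), $\mathbf P(W=\bot\mid Q)\le\gamma$. For each seed, $W$ takes at most $N=O(h)(2B+1)^{\lfloor t/\gamma\rfloor}$ values.

Let $U(m)$ be the minimum of $\operatorname{Var}(\tilde z\mid Q')$ over functions $Q'$ of $Q$ with at most $m$ values. Since $0\le U(m)\le\sigma^2$, some integer $0\le s\le1/\gamma$ has
$$U(N^s)-U(N^{s+1})\le\gamma\sigma^2.$$
Let $Q'$ attain $U(N^s)$. Its size is as required, because $s\log N=O(ht/\gamma^2)\le H_j$.

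Replacing $\hat z$ by zero on $\{W=\bot\}$ adds at most $\gamma\sigma^2$ to its risk. For each seed, the modified estimator is a function of $(Q',W)$, so its risk is at least $U(N^{s+1})$. This proves (7).

For $j=L$, take $Q'$ constant. Now $t=\gamma$, so $\mathbf P(\tilde z_S\ne0\mid Q)\le\gamma$. For each seed, $\hat z$ is constant on $\{\tilde z_S=0\}$. With an independent copy $\tilde z'$ and the same seed, the variance identity on this event gives
$$\mathbf E\|\hat z-\tilde z\|^2\ge\tfrac12\mathbf E\big[\mathbf 1\{\tilde z_S=\tilde z'_S=0\}\|\tilde z-\tilde z'\|^2\big]\ge(1-2\gamma)\operatorname{Var}(\tilde z).$$
So (7) holds again.

**Step 3: using robustness.** Let $f'=\mathbf E[f\mid Q]$ if $\mathcal F$ is convex, and $f'=f$ otherwise. In both cases $f'\in\mathcal F$. Put
$$u=\operatorname{Var}(\tilde z\mid Q')\le\sigma^2,\qquad v=\operatorname{Var}(f'\mid Q')\le4\sigma^2,\qquad w=\operatorname{Cov}(\tilde z,f'\mid Q').$$

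For real $\mu$, run $\mathcal A$ on the vector $\mathbf E[f'\mid Q']+\mu(\tilde z-\mathbf E[\tilde z\mid Q'])$. The labels it sees are determined by $Q'$ and $\tilde z_S$. Bound its error below by (7), and above by comparison with $f'$. This gives
$$\mu^2(u-2\gamma\sigma^2)\le C(\mu^2u-2\mu w+v)+\eta^2 .$$
As this holds for all $\mu$, the discriminant yields $C^2w^2\le((C-1)u+2\gamma\sigma^2)(Cv+\eta^2)$. Hence
$$w^2\le(1-1/C)uv+11\gamma\sigma^4 .$$

For $|\lambda|\le2$, it follows that $v-2\lambda w+\lambda^2u\ge v/C-O(\sqrt\gamma)\sigma^2$. By (6), replacing $\tilde z$ by $z$ costs another $O(\sqrt\gamma)\sigma^2$. Thus
$$\operatorname{Var}(f'\mid Q')\le C\big(\operatorname{Var}(f'-\lambda z\mid Q')+\zeta\big),\tag{8}$$
where $\zeta=c_2\sqrt\gamma\,\sigma^2$ and $c_2\ge16$ is absolute.

**Step 4: combining the levels.** Fix $\lambda=\operatorname{Cov}(Y,f)/\sigma^2$, so that $|\lambda|\le2$. Let $F_j=\operatorname{Var}(f\mid Q_j)$ and $G_j=\operatorname{Var}(f-\lambda Y\mid Q_j)$. The law of total variance gives
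$$G_j-G_{j-1}=\operatorname{Var}\big(\mathbf E[f-\lambda Y\mid Q_{j-1}]\,\big|\,Q_j\big)\ge0 .$$
By the same law, (8) becomes
$$F_j\le\begin{cases}F_{j-1}+C(G_j-G_{j-1}+\zeta)&\text{if }\mathcal F\text{ is convex},\\ CF_{j-1}+C(G_j-G_{j-1}+\zeta)&\text{otherwise.}\end{cases}$$
Together with (4), this gives $F_L\le\Gamma(G_L+(L+1)\zeta)$.

Since $Q_L$ is constant, $F_L=\operatorname{Var}(f)$ and $G_L=F_L-\operatorname{Cov}(Y,f)^2/\sigma^2$. Therefore
$$\operatorname{Cov}(Y,f)\le\sigma\sqrt{(1-1/\Gamma)F_L}+\sigma\sqrt{(L+1)\zeta}.$$
Completing the square,
$$\operatorname{Var}(Y-f)\ge\frac{\sigma^2}{\Gamma}-O(\sqrt L\,\gamma^{1/4})\sigma^2\ge\frac{\sigma^2}{(1+\varepsilon)\Gamma}$$
for small $c_0$. This proves (2). ∎

### A.3 Proof of Theorem 4.2

The class has several levels. Each level below the last stores the identity of the next in a form that whole rows reveal and scattered entries hide. Codes that hide information from random examples were used in [15]. The chaining and the growth of the energies are what produce the factor $C^{L+1}$.

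**Construction.** Let the integer $\kappa$ tend to infinity, with $C,L,\varepsilon,\eta$ fixed. Constants in this proof may depend on these four parameters. Put
$$t_j=\kappa^{L-j}\lceil\log^2\kappa\rceil\quad(0\le j\le L),\qquad b=t_0,\qquad k_j=\lceil t_{j-1}/\log^2\kappa\rceil\quad(1\le j\le L).$$
Choose $N\in[b^6,2b^6]$ with $N+1$ a power of two.

We use the following property of dual BCH codes, which includes the Carlitz–Uchiyama bound [16, Ch. 9]. If $2k\le\sqrt N$, there is a set $\Xi_k\subset\{\pm1\}^N$ of size $(N+1)^k$ with two properties. Any $2k$ coordinates of a uniform element are independent and uniform. Distinct elements have inner product at most $2k\sqrt{N+1}$ in absolute value.

The nodes consist of $L+1$ arrays of size $N\times b$, called levels $0,\dots,L$, and $N$ further nodes forming level $L+1$. The columns of level $j\le L$ are divided into blocks of width $t_j$. Define keys by
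$$s_{L+1}=v\in\{1,\dots,N\},\qquad s_j=(i_j,\xi_j,s_{j+1})\quad(1\le j\le L),$$
where $i_j$ is a block of level $j$ and $\xi_j\in\Xi_{k_j}$.

There are $\exp(O(t_j/\log\kappa))$ keys $s_{j+1}$. By Hoeffding's inequality and a union bound, we can assign them vectors in $\{\pm t_j^{-1/2}\}^{t_j}$ with pairwise inner products $o(1)$. A *codeword* of level $j$ is one of these vectors, placed in one block and padded with zeros to length $b$.

Given $s_1$, let $w_j$ be the codeword of $s_{j+1}$ placed in block $i_j$. Level $0$ has only one block, and we take $\xi_0$ to be the all-ones vector. Define unit vectors and energies by
$$z_j=N^{-1/2}\xi_jw_j^T\quad(j\le L),\qquad z_{L+1}=e_v,\qquad a_0=1,\qquad a_j=\varrho C^j\quad(j\ge1),$$
where $\varrho=1-1/C$. The class consists of all vectors
$$f=\sum_{j=0}^{L+1}\sqrt{a_j}\,z_j .$$

Note that $a_0+\dots+a_j=C^j$, which gives the diameter bound. Distinct codewords of one level, and distinct values of $z_j$, have inner products at most $\beta=o(1)$ in absolute value. Each $z_j$ determines all later ones. A codeword of level $j$ *determines* $z_{j+1},\dots,z_{L+1}$, and also $z_0$ if $j=0$.

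**Proof of part 2.** Consider an independent learner with at most $P=b\kappa/\log^3\kappa\le b^2$ expected queries. Call a row *heavy* if its expected number of queries is at least $b^{-3}$. There are at most $b^5=o(N)$ heavy rows.

Put $\Gamma=C^{L+1}$ and $\lambda=\Gamma/(\Gamma-1)$. Draw $s_1$ uniformly, and let $Y$ be $\lambda f$ with level $0$ and all heavy rows set to zero. Then
$$\mathrm{OPT}(Y)\le1+(\lambda-1)^2(\Gamma-1)+o(1)=\lambda+o(1).$$

With probability $1-o(1)$, the following three events hold.

- No non-heavy row has two queries. By independence, this fails with probability at most $b^{-3}P\le1/b$.
- For $1\le j\le L$, block $i_j$ has at most $k_j$ queries. Their expected number is at most $Pt_j/b\le k_j/\log\kappa$.
- Node $v$ is not queried, and $|S|\le N/2$.

Condition on these events, on $S$, and on the blocks. Given $s_{j+1}$, the observed signs at level $j$ and any one further coordinate of $\xi_j$ are independent and uniform. Applying this for $j=L,\dots,1$ shows that all observed signs together are independent of $v$. It also shows that, given these signs, each coordinate of $\xi_j$ in a row with no query in block $i_j$ is uniform.

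The posterior mean of $Y$ therefore has norm $o(1)$. The risk is thus at least $\lambda^2(\Gamma-1)-o(1)=\lambda\Gamma-o(1)$. Robustness gives
$$\lambda\Gamma-o(1)\le C'(\lambda+o(1))+\eta'^2,$$
so $C'+\eta'^2\ge\Gamma-o(1)$. The budget below is $B=\Theta(b)$, for which $B^{1+1/L}/\log^6B\le P$ when $\kappa$ is large.

**Proof of part 1.** Query $m$ independent uniform rows in every array. We show that for each fixed radius there are $m$ and $\tau>0$, independent of $\kappa$, such that for large $\kappa$ every prior with $\Delta\le\tau$ satisfies
$$\operatorname{Var}(Y)\le C\operatorname{Var}(Y-f)+\eta^2/4.\tag{9}$$
Since $\operatorname{Var}(Y)$ is bounded, (1) then holds with a constant $M$. Theorem 3.1 gives the required learner with budget $\Theta(b)$.

Write $x=Y-\mathbf EY$, and let $D_1$ be a constant bound on $\|x\|$. Let $x^{\le L}$ be its part on the arrays. Fix a small $\gamma>0$. Constants in $O(\gamma)$ do not depend on $\gamma$, and $\kappa$ is taken large in terms of $\gamma$.

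*Strengths.* For a codeword $w$ of level $j$, let $X$ be $\sqrt N$ times a uniform row of $x$ at that level. Define its strength as $\theta(w)=\mathbf E_X|\langle X,w\rangle|$. Any $k$ distinct codewords satisfy
$$\sum\theta(w)^2\le(1+k\beta)\|x^{\le L}\|^2,\tag{10}$$
because their Gram matrix within each level has norm at most $1+k\beta$. In particular, at most $2D_1^2/\gamma^2$ codewords are *strong*, meaning $\theta(w)>\gamma$.

For a node $u$ of level $L+1$, let $p_u=\mathbf P(v=u)$. Let $\psi_u$ be the maximum of $(\theta(w)^2-\gamma^2)_+$ over codewords that determine $e_u$. By (10),
$$\sum_u\psi_u\le\|x^{\le L}\|^2+O(\gamma).$$
Call a value of $z_j$ *common* if its prior probability is at least $\gamma$. With $z$ ranging only over levels $0,\dots,L$, define
$$h_1=\sum_u\frac{\psi_u\,e_u}{p_u+\gamma},\qquad h_2=\sum_w(\theta(w)-\gamma)_+\!\!\sum_{z\text{ determined by }w}\!\!\langle x,z\rangle z+\sum_{z\text{ common}}\langle x,z\rangle z .$$
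Both are bounded independently of $\kappa$.

*Both vectors can be estimated from constantly many rows.* Put $U=4D_1^2/\gamma$. For a sampled row with $\|X\|\le U$, list all codewords of its level with $|\langle X,w\rangle|\ge\gamma/2$. The Gram bound limits this list to $8U^2/\gamma^2$ entries. A strong codeword is listed with probability at least $\gamma/(4U)$, since
$$\gamma<\theta(w)\le\gamma/2+D_1^2/U+U\,\mathbf P(w\text{ is listed}).$$
Thus constantly many rows give a bounded list containing every strong codeword, with failure probability below any prescribed constant.

Each fresh row gives unbiased estimates of the required $\theta(w)$ and $\langle x,z\rangle$, with variance at most $D_1^2$. On bounded ranges, $h_1$ and $h_2$ are Lipschitz functions of these boundedly many numbers. Substitute clipped sample averages, and project onto balls containing the ranges of $h_1,h_2$. For any $\delta>0$, this gives bounded estimates with root mean square error at most $\delta$, using a number of rows independent of $\kappa$.

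For any estimate $\hat h$ computed from the sample, both $|\mathbf E\langle x,\hat h\rangle|$ and $|\mathbf E\langle f-\mathbf Ef,\hat h\rangle|$ are at most $(\Delta\,\mathbf E\|\hat h\|^2)^{1/2}$. Choosing $\delta$, then $m$ and $\tau$, we obtain
$$\mathbf E\langle f-\mathbf Ef,h_1\rangle\le\gamma^4,\qquad\mathbf E\langle x,h_2\rangle\le\gamma^4.\tag{11}$$
The first inequality gives
$$\mathbf E\frac{\psi_v}{p_v+\gamma}\le\mathbf E\sum_u\psi_u+O(\gamma)\le\mathbf E\|x^{\le L}\|^2+O(\gamma).\tag{12}$$

*At most one array contributes to the covariance.* Call a level $j\le L$ *active* if $|\langle x,z_j\rangle|\ge2\gamma$. In that case $\theta(w_j)\ge|\langle x,z_j\rangle|\ge2\gamma$.

The quantity $\langle x,h_2\rangle$ is always nonnegative. It is at least $4\gamma^3$ if two levels are active, if level $0$ is active, or if an active $z_j$ is common. By (11), these events have total probability at most $\gamma$. Outside them, there is at most one active level $J$, with $J\ge1$ and $z_J$ not common. Put $A=C^J$ in that case. Put $A=0$ if no level is active or an exceptional event occurs.

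Since $\theta(w_J)\le\sqrt{\psi_v}+\gamma$, the arithmetic–geometric mean inequality and (12) give
$$2\sum_{j\le L}\sqrt{a_j}\,\mathbf E\langle x,z_j\rangle\le2\mathbf E\sqrt{\varrho A\psi_v}+O(\gamma)\le\varrho\,\mathbf E\|x^{\le L}\|^2+\mathbf E[Ap_v]+O(\gamma).$$
Let primes denote an independent copy. Since $\operatorname{Var}(z_{L+1})=\mathbf P(v\ne v')$, the last level satisfies
$$2\sqrt{a_{L+1}}\operatorname{Cov}(x,z_{L+1})\le\varrho\,\mathbf E\|x-x^{\le L}\|^2+C^{L+1}\mathbf P(v\ne v').$$

If $z_j\ne z_j'$, then all earlier levels differ as well, so $\frac12\|f-f'\|^2\ge(1-\beta)C^j$. Given $Y$ with $A>0$, the event $z_J'=z_J$ has probability below $\gamma$. Hence
$$\operatorname{Var}(f)\ge C^{L+1}\mathbf P(v\ne v')+\mathbf E[Ap_v]-O(\gamma).$$

The last three displays give $2\operatorname{Cov}(Y,f)\le\varrho\operatorname{Var}(Y)+\operatorname{Var}(f)+O(\gamma)$. Equivalently, $\operatorname{Var}(Y-f)\ge\operatorname{Var}(Y)/C-O(\gamma)$. This is (9) for small $\gamma$. ∎

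### A.4 Proof of Theorem 4.3

The proof uses subadditivity of information, in the spirit of the correlation gap [17]. Fix a prior of radius $R/\alpha$, and put
$$E_*=\mathbf E\|Y-f\|^2,\qquad\tau=\alpha E_*+\eta^2.$$
We construct random signals $g_0,\dots,g_L\in\mathcal F$, with excess errors $\mathcal E_j=\mathbf E\|Y-g_j\|^2-E_*$. Let $\mathcal E=\max_j\mathcal E_j$. Since $f$ is the projection of $Y$ onto a convex set,
$$\mathbf E\|g_j-f\|^2\le\mathcal E_j\le\mathcal E.\tag{13}$$

Lemma A.2, with $Z=Y$, $D=2R/\alpha$ and $\delta=\alpha\eta$, gives $g_0$ with $\mathcal E_0\le34\tau$ and entropy at most $H=O(B\ell_\alpha)$. Choose an integer $1\le L=O(\ell_\alpha)$ with $2^{-L}H\le\alpha\eta^2/R^2$. The hypothesis ensures $\alpha L\le1/4$.

First draw an independent sample $S_0$ at rate $K=(48L)^2$, and let $G=\mathbf E\|(Y-f)_{S_0}\|^2$. Each of $L$ further phases thins a fresh Poisson sample of rate $2$. The full design has rate at most $K+2L$ and does not depend on the prior. Throughout, $O$ denotes the observations used so far.

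**Halving the information.** In phase $j=0,\dots,L-1$, let $\phi(s)$ be the conditional mutual information $I(Y;g_j\mid O)$ after adding a Poisson sample of rate $s$. Differentiating the inclusion probabilities and using the chain rule gives
$$\phi'(s)=-\sum_i\pi_iI(Y_i;g_j\mid O).$$
Since $\phi\ge0$, this sum is at most $\phi(0)/2$ for some $s\in[0,2]$. Use that rate.

Given $(O,g_j)$, draw a vector $Y^\circ$ independently of $Y$. Its coordinates are independent, and each has the conditional law of the corresponding $Y_i$. Let $g_{j+1}$ be the output of $\mathcal A$ on $Y^\circ$, with a fresh seed and query set $S$. Data processing and conditional independence give
$$I(Y;g_{j+1}\mid O)\le I(g_j;\text{seed},Y_S^\circ\mid O)\le\sum_i\pi_iI(g_j;Y_i\mid O)\le\phi(0)/2 .$$
After all phases, therefore,
$$I(Y;g_L\mid O)\le\alpha\eta^2/R^2.\tag{14}$$

**Controlling the error.** The coordinate laws of $Y^\circ$ and $Y$ agree given $(O,g_j)$. Robustness, with comparator $g_j$, gives
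$$\mathbf E\|g_{j+1}-Y^\circ\|^2\le(1+\alpha)(E_*+\mathcal E_j)+\eta^2 .$$
Let $\bar Y=\mathbf E[Y\mid O,g_j]$. Given $(O,g_j)$ and the seed, $g_{j+1}$ is independent of $Y$ and of the unqueried coordinates of $Y^\circ$. Hence
$$\mathbf E\|g_{j+1}-Y\|^2-\mathbf E\|g_{j+1}-Y^\circ\|^2=2\,\mathbf E\big\langle(g_{j+1}-g_j)_S,(Y^\circ-\bar Y)_S\big\rangle .$$

Nodes with $\pi_i\ge1/K$ belong to $S_0$ and have zero conditional variance. Using (13),
$$\mathbf E\|(Y^\circ-\bar Y)_S\|^2\le\sum_{i:\,\pi_i<1/K}\pi_i\,\mathbf E(Y_i-g_{j,i})^2\le\frac{2(G+\mathcal E)}K .$$
Also $\mathbf E\|g_{j+1}-g_j\|^2\le4\mathcal E$. The Cauchy–Schwarz inequality now yields
$$\mathcal E_{j+1}\le\mathcal E_j+\tau+\alpha\mathcal E+6(G+\mathcal E)/\sqrt K .$$
Summing gives $\mathcal E\le(34+L)\tau+\mathcal E/4+(G+\mathcal E)/8$, so $\mathcal E\le2(34+L)\tau+G/5$.

By (13), $\mathbf E\|(Y-g_L)_{S_0}\|^2\ge G/2-\mathcal E$. Thus
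$$\mathbf E\|(Y-g_L)_{V\setminus S_0}\|^2\le E_*+2\mathcal E-G/2\le E_*+4(34+L)\tau.\tag{15}$$

**The estimator.** Let $\hat Y$ equal $Y$ on $S_0$ and $\bar g=\mathbf E[g_L\mid O]$ elsewhere. This estimator is anchored. Pinsker's inequality and (14) give
$$\mathbf E\big\|\mathbf E[g_L\mid Y,O]-\bar g\big\|^2\le\tfrac12R^2I(Y;g_L\mid O)\le\alpha\eta^2 .$$
The vector $Y-\hat Y$ is a function of $(Y,O)$ and vanishes on $S_0$. The left side of (15) is therefore at least
$$\mathbf E\|Y-\hat Y\|^2-2\,\mathbf E\big\langle Y-\hat Y,\mathbf E[g_L\mid Y,O]-\bar g\big\rangle\ge(1-\alpha)\mathbf E\|Y-\hat Y\|^2-\eta^2 .$$
It follows that
$$\mathbf E\|Y-\hat Y\|^2\le(1+O(\alpha\ell_\alpha))E_*+O(\ell_\alpha)\eta^2.$$
Lemma A.1 with $D=R/\alpha$ completes the proof. ∎
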